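# The Exact Noise Threshold of Subspace-based Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace criterion of Kim, Lee and Ye completes the support of a $k$-row-sparse matrix of rank $r$ once $k-r$ correct indices are known. It tolerates noise below the smallest nonzero singular value of an augmented data matrix. We remove the need for initial indices and determine the largest noise level that can be tolerated. Let the sensing matrix be $m\times n$ Gaussian with $k/m\to\gamma<1$ and $\log n=o(m)$. Let the nonzero rows have arbitrary norms and random directions in a space of dimension much larger than $\log n$. A polynomial-time sequential algorithm then recovers the support whenever the spectral norm of the noise stays below $\frac12\sqrt{1-\gamma}$ times the smallest row norm. The noise may depend arbitrarily on the signal, the active atoms and $o(m)$ further atoms. No estimator achieves a larger constant against such noise. For Gaussian signals, the new level exceeds the one guaranteed from $k-r$ known indices by a factor of order at least $r$.

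## I. INTRODUCTION

The multiple measurement vector (MMV) problem asks for the common support $S$ of $N$ sparse signals from the data
$$Y=AX+W .$$
Here $A\in\mathbb R^{m\times n}$ is known, $X\in\mathbb R^{n\times N}$ has $k$ nonzero rows and rank $r$, and $W$ is noise. When $r=k$, MUSIC solves the noiseless problem. When $r<k$, compressive MUSIC [2] and subspace-augmented MUSIC [3] complete the signal subspace with $k-r$ atoms found by another method. Rank aware pursuits [4] also gain from the rank. Without noise, they need only $O(k)$ Gaussian measurements for a fixed generic signal once $r$ is of order $\log n$ [5].

Kim, Lee and Ye [1, Theorem 1] proved a general criterion behind the augmented methods. Under suitable independence conditions, $[A_I\ AX]$ is rank deficient exactly when $I$ contains more than $k-r$ indices of $S$. They derived forward and backward greedy steps from it and analyzed them for large Gaussian matrices with $k/m\to\gamma$. With $AX$ as the basis of the signal subspace, their condition for completing a set $I\subset S$ with $|I|\ge k-r$ is [1, Theorem 5]
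$$\|W\|<\frac{1-\gamma}{2-\gamma}\,\sigma_k([A_I\ AX]). \tag{1}$$
This presupposes a correct initial set. Moreover, the singular value in (1) can be far smaller than $x_{\min}$, the smallest norm of a nonzero row of $X$.

Other noisy guarantees for greedy methods rest on restricted isometry, eigenvalue or coherence conditions [3], [6]–[8]. Gaussian noise has been treated through the group Lasso [9] and by information theory [10]. The closest result for noise bounded in spectral norm is due to Zhang and Kim [11, Theorem 1]. They show that simultaneous orthogonal matching pursuit succeeds if $\|W\|<\frac12(1-(2k-1)\mu(A))x_{\min}$, where $\mu(A)$ is the coherence. For $n\ge2m$, this requires $m$ to be at least of order $k^2$. To our knowledge, the optimal noise level has not been determined when $k$ is proportional to $m$.

We show that, for every $\gamma<1$ and generic signals of rank much larger than $\log n$, condition (1) can be replaced by
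$$\|W\|<\tfrac12\sqrt{1-\gamma}\;x_{\min}. \tag{2}$$
First, we prove a subspace criterion that holds up to this level against completely arbitrary noise. Second, we give a polynomial-time algorithm that reaches the same level from the empty set, in a noise model containing that of [1]. Third, we prove that no estimator improves the constant in this model. The main idea is to test atoms against the leading singular subspaces of the residual. Below (2), one of these subspaces always reveals a missing atom, whatever the condition number of $X$.

## II. NOISY SUBSPACE CRITERION

### A. Notations and Preliminaries

We write $\mathbf a_j$ for the columns of $A$ and $\mathbf x^j$ for the rows of $X$. The submatrices $A_I$ and $X^I$ collect the columns and rows indexed by $I$. The projection onto $R(A_I)^\perp$ is $P_I^\perp$, a star denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. Singular values $\sigma_i$ are in decreasing order and padded with zeros. Throughout, $1\le k<m<n$ and $\gamma=k/m$.

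We use the following standard facts [12], [13].

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. A one-sided deviation by $u$ from its mean or median has probability at most $e^{-u^2/(2L^2)}$. In particular, $\mathbb P(\chi_\nu>\sqrt\nu+u)\le e^{-u^2/2}$. Also, $\mathbb P(\chi^2_\nu\le(1-u)\nu)\le e^{-u^2\nu/4}$.
- **(F2)** Let $\Gamma$ be a $p\times l$ standard Gaussian matrix. For fixed $B$, we have $\mathbb E\|\Gamma B\|\le\sqrt p\,\|B\|+\|B\|_F$. If $l\le p$, its $l$ singular values lie within $\sqrt l+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.
- **(F3)** We have $|\sigma_i(B+E)-\sigma_i(B)|\le\|E\|$ (Weyl), $\sum_i|\sigma_i(B+E)-\sigma_i(B)|^2\le\|E\|_F^2$ (Mirsky), and $\prod_{i\le q}\sigma_i(BZ)\le\prod_{i\le q}\sigma_i(B)\sigma_i(Z)$ (Horn).

**Definition 1 (Effective row norm).** For $0<\kappa<1$, let
$$\theta_\kappa(X)^2=\min_{\emptyset\ne J\subseteq S}\ \frac1{|J|}\sum_{i>\kappa|J|}\sigma_i(X^J)^2 .$$

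The quantity being minimized is the mean squared distance of the rows in $J$ from the best subspace of dimension at most $\kappa|J|$. We always have $\theta_\kappa(X)\le x_{\min}$, with equality if $\kappa k<1$. Equality also holds approximately for generic rows.

**Lemma 1.** *Let the nonzero rows of $X$ have arbitrary norms and the directions of independent $\mathcal N(0,\Sigma)$ vectors. Suppose $r_\Sigma:=\operatorname{tr}\Sigma/\|\Sigma\|\ge36\log n$. With probability at least $1-3/n$,*
$$\theta_\kappa(X)^2\ge(1-\omega^2)x_{\min}^2,\qquad \omega=2\sqrt{\kappa k/r_\Sigma}+2\sqrt\kappa+4\sqrt{(\log n)/r_\Sigma}.$$

*Proof.* Normalize $\|\Sigma\|=1$, and let $Z$ have the Gaussian vectors as its rows. By (F1), with probability at least $1-1/n$, all rows have norm at least $\sqrt{r_\Sigma}-1-2\sqrt{\log n}\ge\sqrt{r_\Sigma}/2$.

Let $|J|=t$ and $p=\lfloor\kappa t\rfloor$. By (F1)–(F3), except with probability $n^{-2t}$,
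$$\Big(\sum_{i\le p}\sigma_i(Z^J)^2\Big)^{1/2}\le\sqrt p\,(\sqrt t+\sqrt{r_\Sigma})+2\sqrt{t\log n}\le\frac\omega2\sqrt{t\,r_\Sigma}.$$
These probabilities sum to at most $2/n$ over all $J$. After the rows of $Z^J$ are normalized, its squared singular values sum to $t$, and the first $p$ contribute at most $\omega^2t$. Restoring the row norms of $X$ multiplies each singular value by at least $x_{\min}$. ∎

**Definition 2 (Admissible noise).** Let $F$ be a fixed set disjoint from $S$. The noise is *$F$-admissible* if the pair $(A_{S\cup F},W)$ is independent of the remaining columns of $A$.

The case $F=\emptyset$ is the independence used in the proof of [1, Theorem 4]. It covers all noise independent of $A$ and all functions of $AX$, such as quantization error. A nonempty $F$, unknown to the algorithm, allows interference from inactive atoms.

Fix $\gamma_0,\delta\in(0,1)$. Theorems 1–4 assert that there are constants $c\in(0,1)$ and $C\ge1$, depending only on $\gamma_0$ and $\delta$, for which their conclusions hold under the following assumption.

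**Assumption G.** The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, $X$ and $F$ are fixed, and
$$\gamma\le\gamma_0,\qquad \kappa:=\frac{C\log n}{m}\le c,\qquad |F|\le cm,\qquad \theta:=\theta_\kappa(X)>0 .$$
The noise level is
$$\epsilon=\frac{1-\delta}2\sqrt{1-\gamma}\;\theta. \tag{3}$$

Random $X$ and $F$ independent of $A$ are handled by conditioning. In the proofs we first choose $c$ small and then $C$ large. We take $c\le\delta(1-\gamma_0)/2$ and put $\beta_0^2=(1-\gamma_0)/2$, so that
$$m-k-|F|\ge(1-\delta/2)(1-\gamma)m\ge\beta_0^2m. \tag{4}$$
For $J\subseteq S$ of size $t\ge1$, the integer $h=\lfloor\kappa t\rfloor+1\le t$ satisfies
$$hm\ge\max(m,\,Ct\log n),\qquad \sigma_h(X^J)^2\ge\frac1t\sum_{i\ge h}\sigma_i(X^J)^2\ge\theta^2. \tag{5}$$

### B. Subspace Criterion at the Optimal Noise Level

We begin with an elementary noisy form of the criterion of [1]. Let $\sigma_{\min}(B)=\min_{\|\mathbf z\|=1}\|B\mathbf z\|$. For $1\le s\le k$, let $x_s$ be the minimum of $\sigma_s(X^J)$ over $J\subseteq S$ with $|J|=s$.

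**Proposition 1.** *Let $A$ and $I$ be arbitrary, and suppose $\|W\|\le\epsilon'<\frac12\sigma_{\min}(A_{I\cup S})\,x_s$. Then $|I\cap S|\ge k-s+1$ if and only if $\sigma_s(P_I^\perp Y)\le\epsilon'$.*

*Proof.* With $J=S\setminus I$, we have $P_I^\perp AX=P_I^\perp A_JX^J$. If $|J|<s$, this matrix has rank less than $s$. If $|J|\ge s$, its $s$-th singular value exceeds $2\epsilon'$, because $\|P_I^\perp A_J\mathbf z\|\ge\sigma_{\min}(A_{I\cup S})\|\mathbf z\|$. Weyl's inequality finishes both cases. ∎

Since $\operatorname{rank}[A_I\ Y]=|I|+\operatorname{rank}(P_I^\perp Y)$ here, the choice $s=r$ and $\epsilon'=0$ gives [1, Theorem 1]. The most robust choice is $s=1$, for which $x_1=x_{\min}$. Even then, the factor $\sigma_{\min}(A_{I\cup S})$ vanishes whenever $|I\cup S|>m$. The next theorem replaces it by $\sqrt{1-\gamma}$.

**Theorem 1.** *Under Assumption G, with probability at least $1-1/n$, the following statements are equivalent for every $W$ with $\|W\|\le\epsilon$ and every $I$ with $|I|\le k$:*

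*(i) $I=S$;*

*(ii) $\|P_I^\perp Y\|\le\epsilon$.*

*Proof.* Clearly (i) implies (ii). Fix $I\ne S$ with $|I|\le k$. Put $J=S\setminus I$ and $t=|J|\ge1$, and take $h$ as in (5). Let $O$ contain the $h$ leading left singular vectors of $X^J$. Since $X^J(X^J)^*\succeq\theta^2OO^*$,
$$\|P_I^\perp AX\|^2\ge\frac{\theta^2}{h}\|P_I^\perp A_JO\|_F^2 .$$
The variable $m\|P_I^\perp A_JO\|_F^2$ is chi-squared with at least $(m-k)h$ degrees of freedom. Hence
$$\|P_I^\perp AX\|>\theta\sqrt{(1-\delta)(1-\gamma)}>2\epsilon$$
except with probability $e^{-\delta^2(m-k)h/4}$. By (5), this probability is at most $n^{-4t}$ for large $C$.

Since $|I\setminus S|\le t$, there are at most $n^{2t}$ sets $I$ for each $t$. The total failure probability is at most $\sum_{t\ge1}n^{-2t}\le1/n$. Outside this event, (ii) fails for every $I\ne S$. ∎

**Remark 1.** The noise in Theorem 1 may depend on all of $A$. The condition $m\ge2k-r+1$ of [1] is not needed.

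**Remark 2.** No signal admits a level asymptotically larger than (2). Choose $j$ with $\|\mathbf x^j\|=x_{\min}$, and take $I=S\setminus\{j\}$ and $W=-\frac12P_I^\perp\mathbf a_j\mathbf x^j$. Then $\|P_I^\perp Y\|=\|W\|=(\frac12+o(1))\sqrt{1-\gamma}\,x_{\min}$ in probability as $m\to\infty$.

## III. SEQUENTIAL TRUNCATED MUSIC ALGORITHM

Theorem 1 identifies $S$ through an exhaustive search. We now derive greedy steps that work at the same noise level.

### A. Forward Greedy: Leading Subspace Test

Let $U_q(I)$ contain the $q$ leading left singular vectors of $P_I^\perp Y$. All ties are resolved by a fixed measurable rule. Define
$$\zeta_I(j)=\max_{0\le q\le\operatorname{rank}(P_I^\perp Y)}\Big(\sqrt m\,\|U_q(I)^*\mathbf a_j\|-\sqrt q\Big),\qquad \tau=3\sqrt{\log n}, \tag{6}$$
where the term $q=0$ is zero. An atom independent of the residual is unlikely to score above $\tau$. The following lemma shows that the missing atoms are, on average, better aligned with a leading subspace than independent atoms would be. It requires no spectral gap.

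**Lemma 2.** *For $\beta_0,\delta_1\in(0,1)$ there is $c_1>0$ with the following property. Let $G\in\mathbb R^{M\times t}$ have independent $\mathcal N(0,1/M)$ entries, where $t<M$. Put $\alpha=\sqrt{t/M}$ and $\beta=\sqrt{1-\alpha^2}$, and suppose $\beta\ge\beta_0$. Let $Z$ be a fixed matrix with $t$ rows, and let*
$$1\le h\le\min(t,c_1M),\qquad 0<\theta^2\le\frac1t\sum_{i\ge h}\sigma_i(Z)^2 .$$
*There is an integer $q\in[h/2,h]$ for which the following holds with probability at least $1-(h+1)e^{-c_1hM}$. For every $E$ with $2\|E\|\le(1-\delta_1)\beta\theta$, the matrix $GZ+E$ has rank at least $q$, and any matrix $U$ of its $q$ leading left singular vectors satisfies*
$$\|U^*G\|_F\ge(\alpha+c_1)\sqrt q .$$

*Proof.* See Appendix B. ∎

**Theorem 2 (Forward criterion).** *Under Assumption G, the following holds with probability at least $1-1/n$. For every $W$ with $\|W\|\le\epsilon$ and every $I\subseteq S\cup F$ with $S\not\subseteq I$, some $j\in S\setminus I$ has $\zeta_I(j)>\tau$.*

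*Proof.* Take $c_1$ from Lemma 2 with $\delta_1=\delta/2$, and require $2c\le c_1\beta_0^2$. Fix $I$. Put $J=S\setminus I$, $t=|J|$ and $M=m-|I|$, and take $h$ as in (5).

Condition on $A_I$, and let $Q$ be an orthonormal basis of $R(A_I)^\perp$. Then
$$\sqrt{m/M}\,Q^*Y=GX^J+E,\qquad G=\sqrt{m/M}\,Q^*A_J,\quad E=\sqrt{m/M}\,Q^*W,$$
and $G$ has the distribution required in Lemma 2.

Since $M-t\ge m-k-|F|$, Eq. (4) gives $\beta\ge\beta_0$, $M\ge\beta_0^2m$, and
$$2\|E\|\le\frac{1-\delta}{\sqrt{1-\delta/2}}\,\beta\theta\le(1-\delta/2)\beta\theta .$$
Also $h\le2\kappa m\le c_1M$. Lemma 2 therefore applies with $Z=X^J$ and $U_q(I)=QU$. It yields
$$\sum_{j\in J}m\|U_q(I)^*\mathbf a_j\|^2=M\|U^*G\|_F^2\ge q\big(\sqrt t+c_1\sqrt M\big)^2 .$$
By averaging and (5), some $j\in J$ satisfies
$$\zeta_I(j)\ge c_1\sqrt{qM/t}\ge c_1\beta_0\sqrt{(C/2)\log n}>\tau$$
when $C$ is large.

For each $t$ there are at most $n^t2^{cm}$ sets $I$. By (5), the total failure probability is at most
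$$\sum_{t\ge1}n^{t+1}2^{cm}\exp\Big(-\tfrac12c_1\beta_0^2(m+Ct\log n)\Big)\le\sum_{t\ge1}n^{-2t}\le\frac1n,$$
again for large $C$. ∎

**Remark 3.** The forward criterion [1, Theorem 2] requires $|I\cap S|\ge k-r$. Theorem 2 applies even to $I=\emptyset$.

### B. Backward Greedy: Support Filtering

The forward step may collect indices of $F$. Least squares pruning, as used in [6], [7], removes them.

**Theorem 3.** *Under Assumption G, the following holds with probability at least $1-1/n$. For every $W$ with $\|W\|\le\epsilon$ and every $I$ with $S\subseteq I\subseteq S\cup F$, the $k$ rows of $A_I^\dagger Y$ with the largest norms are those indexed by $S$.*

*Proof.* For $j\in S\cup F$, put $d_j=\|P^\perp_{(S\cup F)\setminus\{j\}}\mathbf a_j\|$. Then $md_j^2$ is chi-squared with $m-k-|F|+1$ degrees of freedom. By (F1) and (4), all $d_j$ exceed $(1-\delta/2)\sqrt{1-\gamma}$, except with probability $ne^{-\delta^2\beta_0^2m/16}$. This is at most $1/n$ for large $C$.

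Now $A_I^\dagger Y=X^I+A_I^\dagger W$, and row $j$ of $A_I^\dagger$ has norm $1/\|P^\perp_{I\setminus\{j\}}\mathbf a_j\|\le1/d_j$. Each row of $A_I^\dagger W$ thus has norm less than $\theta/2\le x_{\min}/2$. The rows in $S$ have norm above $x_{\min}/2$, and the others have norm below it. ∎

### C. Sequential Truncated MUSIC

Table I combines the two steps. There are at most $m$ iterations, each requiring a projection, a singular value decomposition and a matrix product.

**TABLE I**

| Algorithm: $\hat S=\mathsf{SeqTruncMUSIC}(A,Y,k)$ |
|---|
| 1. Set $I=\emptyset$. |
| 2. While $\max_{j\notin I}\zeta_I(j)>\tau$, add a maximizing index to $I$. |
| 3. If $I$ has more than $k$ elements, keep the indices of the $k$ largest rows of $A_I^\dagger Y$. |
| 4. Return $\hat S=I$. |

## IV. NOISY PERFORMANCE ANALYSIS

### A. Recovery Below the Threshold

Our main result is the following finite-dimensional guarantee.

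**Theorem 4.** *Under Assumption G, every $F$-admissible noise satisfies*
$$\mathbb P\Big(\|W\|\le\frac{1-\delta}{2}\sqrt{1-\gamma}\;\theta_\kappa(X)\ \text{ and }\ \hat S\ne S\Big)\le\frac3n .$$
*If $F=\emptyset$, the same holds with Step 3 omitted. In that case the algorithm needs no knowledge of $k$, the rank or the noise level.*

*Proof.* We use the restricted-run argument of Tropp and Gilbert [14]. Run Step 2 with the search restricted to $S\cup F$. This run visits at most $m$ sets $I$, and all its matrices $U_q(I)$ are functions of $(A_{S\cup F},W)$.

Condition on this pair. For $j\notin S\cup F$, the variable $\sqrt m\,\|U_q(I)^*\mathbf a_j\|$ has the $\chi_q$ distribution. It exceeds $\sqrt q+\tau$ with probability at most $n^{-9/2}$. There are at most $n^3$ triples $(I,q,j)$ with $q\ge1$. So, with probability at least $1-1/n$, no index outside $S\cup F$ scores above $\tau$ at any visited set.

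On this event, the actual run coincides with the restricted run by induction. If $\|W\|\le\epsilon$ and the event of Theorem 2 holds, the run cannot stop before it contains $S$. Step 2 then ends with $S\subseteq I\subseteq S\cup F$. On the event of Theorem 3, Step 3 returns $S$. ∎

### B. Impossibility Above the Threshold

Above (2), the noise can halve the visible part of a weak atom and create further directions of the same strength. The atom then cannot be located.

**Theorem 5.** *Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $\delta,\xi>0$, and put*
$$d=m-k+1,\qquad \epsilon_+=\frac{1+\delta}2\sqrt{d/m}.$$
*Let the integer $L$ satisfy either (a) $2\le L\le\min(N,d)$, or (b) $N\ge d$ and $L=n-k+1$. There are random $X,F,W$ with the following properties.*

1. *The pair $(X,F)$ is independent of $A$. The $k$ nonzero rows of $X$ have independent uniform directions.*
2. *Given $(X,F)$, the noise is $F$-admissible. In case (a), $|F|=L-1$. In case (b), $F=\emptyset$.*
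3. *With probability at least $1-\xi-e^{-\delta^2d/2}$, we have $\|W\|\le\epsilon_+x_{\min}$.*
4. *Every estimator of $S$ from $(A,Y)$ is correct with probability at most $1/L+\xi$.*

*Proof.* Fix disjoint index sets $S_0$ and $T$ of sizes $k-1$ and $L$. Draw $j$ uniformly from $T$, independently of $A$. Put $S=S_0\cup\{j\}$ and $P=P_{S_0}^\perp$.

In case (a), let $F=T\setminus\{j\}$ and $\mathcal E=R(PA_T)$. In case (b), let $F=\emptyset$ and $\mathcal E=R(P)$. In both cases $\mathcal E$ contains $P\mathbf a_j$, has dimension at most $N$, and does not depend on $j$.

Given $(A,j)$, draw $O\in\mathbb R^{m\times N}$ uniformly among the matrices for which $OO^*$ is the orthogonal projection $P_{\mathcal E}$ onto $\mathcal E$. Put $\mathbf u=P\mathbf a_j/\|P\mathbf a_j\|$ and $\mathbf v=O^*\mathbf u$. The vector $\mathbf v$ is conditionally uniform on the unit sphere, so it is independent of $(A,j)$. With an independent standard Gaussian matrix $\Gamma$ and a constant $K>0$, set
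$$X^{S_0}=K\Gamma,\qquad \mathbf x^j=\mathbf v^*,\qquad W=\epsilon_+O-P\mathbf a_j\mathbf v^* .$$
This gives property 1. Given $j$, the triple $(A_{S\cup F},O,\Gamma)$ determines $X$ and $W$ and is independent of the other columns. This gives property 2.

Next,
$$W=\big(\epsilon_+P_{\mathcal E}-\|P\mathbf a_j\|\,\mathbf u\mathbf u^*\big)O .$$
Thus $\|W\|\le\epsilon_+$ whenever $\|P\mathbf a_j\|\le2\epsilon_+$. By (F1), the latter fails with probability at most $e^{-\delta^2d/2}$. For large $K$, we have $x_{\min}=1$ with probability at least $1-\xi$. This gives property 3.

Finally,
$$Y=A_{S_0}\big(K\Gamma+A_{S_0}^\dagger\mathbf a_j\mathbf v^*\big)+\epsilon_+O .$$
Let $Y'=KA_{S_0}\Gamma+\epsilon_+O$. Given $(A,j,O)$, the two laws differ by a shift of a Gaussian mean. Their total variation distance is at most $\min(1,\|A_{S_0}^\dagger\mathbf a_j\|/K)$, whose expectation is below $\xi$ for large $K$. Since $(A,Y')$ is independent of $j$, property 4 follows. ∎

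**Corollary 1 (Exact threshold).** *Let $A$ be as above, with $n\to\infty$, $\log n=o(m)$ and $\gamma\le\gamma_0<1$. Consider signals independent of $A$ as in Lemma 1 with $r_\Sigma/\log n\to\infty$, and admissible noise with $|F|=o(m)$. Fix $\delta\in(0,1)$.*

*(i) If $\|W\|\le\frac{1-\delta}2\sqrt{1-\gamma}\,x_{\min}$ with probability tending to one, then $\mathbb P(\hat S=S)\to1$.*

*(ii) With $1+\delta$ in place of $1-\delta$, this class contains instances on which every estimator has success probability tending to zero. If $N\ge m-k+1$, one can take $F=\emptyset$.*

*If $k\log n=o(m)$, part (i) holds for every fixed $X$, of any rank.*

*Proof.* We have $\kappa\to0$ and $\kappa k\le C\log n$, so Lemma 1 gives $\theta_\kappa(X)/x_{\min}\to1$ in probability. If $k\log n=o(m)$, then eventually $\kappa k<1$ and $\theta_\kappa(X)=x_{\min}$. In both cases, Theorem 4 with $\delta/2$ gives (i).

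For (ii), note that $N\ge r_\Sigma$. Apply Theorem 5 with $\delta/2$ and $\xi\to0$. Take $L=\min(N,\lfloor\sqrt d\rfloor)$ in case (a), or use case (b) when $N\ge d$. ∎

## V. DISCUSSION

### A. Relation to Sequential CS-MUSIC

We compare Theorem 4 with (1) when $N=r$, $F=\emptyset$ and $\log n=o(m)$. Fix $X$ and $I\subsetneq S$ with $|I|\ge k-r$. Put $J=S\setminus I$ and $t=|J|$.

Rotate the columns of $A_J$ by the left singular vectors of $X^J$. Let $\mathbf z\in R(A_S)$ be a unit vector orthogonal to $A_I$ and to the first $t-1$ rotated columns. Then
$$\sigma_k([A_I\ AX])\le\|\mathbf z^*[A_I\ AX]\|=\sigma_t(X^J)\,\frac{\chi_{m-k+1}}{\sqrt m}.$$
Asymptotically, (1) therefore allows at most
$$\frac{1-\gamma}{2-\gamma}\sqrt{1-\gamma}\;\sigma_t(X^J).$$

If Step 2 starts from the same $I$, the proof of Theorem 2 involves only subsets of $J$. We may then replace $\theta$ by $\theta_\kappa(X^J)\ge\sqrt{1-\kappa}\,\sigma_t(X^J)$. Since $(1-\gamma)/(2-\gamma)\le1/2$, the new level is asymptotically never smaller.

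Now let $X^S$ be standard Gaussian and let $t=r\gg\log n$. Then $\sigma_r(X^J)$ is of order $r^{-1/2}$ in probability [15], whereas $\theta_\kappa(X)\sim x_{\min}\sim\sqrt r$. The guaranteed noise amplitude grows by a factor of order at least $r$, even when the new algorithm starts from the empty set.

### B. Relation to Rank Aware Pursuits

Correlating atoms with an orthonormal basis of the residual is the principle of [3], [4]. The chi-squared behavior of inactive atoms underlies [2], [5], and truncation of an ill-conditioned signal subspace appears in [3]. The new elements here are the search over all truncation levels in (6), the alignment bound of Lemma 2, and the matching converse.

### C. Limitations of the Analysis

Theorems 1–4 concern a Gaussian matrix and a signal independent of it, and we have not optimized $c$ and $C$. The threshold is a worst-case statement over noise of bounded spectral norm. A known noise distribution may allow more.

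When $F=\emptyset$ and $N<m-k+1$, we do not prove that the constant $1/2$ is optimal. At most a factor of two can be gained: in the proof of Theorem 5, omit the term $\epsilon_+O$ and draw $\mathbf v$ independently.

For noise that depends on all columns of $A$, Theorem 1 reaches the threshold only by exhaustive search. Whether polynomial time suffices there remains open. The distinction between oblivious and adaptive models is studied for a single measurement vector in [16].

## VI. CONCLUSION

We extended the subspace criterion of [1] to the noise level $\frac12\sqrt{1-k/m}\,x_{\min}$ for Gaussian sensing and generic signals of rank much larger than $\log n$. A sequential algorithm attains this level against admissible noise without an initial support estimate. No estimator can guarantee a larger constant in the same model.

## APPENDIX A

The proof of Lemma 2 needs the following lower bound on singular values.

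**Lemma 3.** *For $\eta\in(0,1)$ there is $c_2>0$ with the following property. Let $G,\alpha,\beta$ be as in Lemma 2. Let $\Lambda$ be a $t\times t$ diagonal matrix with entries in $[0,1]$ whose first $l$ diagonal entries equal one, where $1\le l\le c_2M$. If $y\in[0,1]$ and $\|\Lambda\|_F^2\ge ty^2$, then with probability at least $1/2$,*
$$\sigma_l(G\Lambda)\ge\max(1,\alpha+\beta y)-\eta .$$

*Proof.* Here $o(1)$ denotes a quantity tending to zero in probability as $l/M\to0$ with $\eta$ fixed, uniformly in the other parameters.

Applying (F2) to the first $l$ columns gives $\sigma_l(G\Lambda)\ge1-o(1)$. This proves the lemma if $\alpha\le\eta/2$. Assume from now on that $\alpha>\eta/2$, so that $t>\eta^2M/4$. Put $\rho=\beta y$, and note that $\rho^2\le1-\eta^2/4$. Fix an integer $D$ with $(1-\eta^2/4)^D\le\eta^2/4$.

We use block Golub–Kahan bidiagonalization, a standard tool for spiked Gaussian matrices (see [17]). Let $V_0$ consist of the first $l$ coordinate vectors of $\mathbb R^t$. For $i=0,\dots,D$, form the polar decompositions
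$$P^\perp_{R([Q_0\cdots Q_{i-1}])}\,GV_i=Q_iB_i,\qquad P^\perp_{R([V_0\cdots V_i])}\,G^*Q_i=V_{i+1}T_i .$$
Here $Q_i$ and $V_{i+1}$ have $l$ orthonormal columns, and $B_i,T_i$ are positive semidefinite. Since $Q_i^*GV_s=0$ for $s<i$,
$$G^*Q_i=V_iB_i+V_{i+1}T_i. \tag{7}$$

Each step reveals the product of $G$ or $G^*$ with a frame determined by earlier steps. Given these products, the compression of $G$ to the orthogonal complements of the frames already used remains Gaussian. Thus $Q_iB_i$ and $V_{i+1}T_i$ are, conditionally and in suitable coordinates, Gaussian matrices of sizes $(M-il)\times l$ and $(t-(i+1)l)\times l$ with variance $1/M$. By (F2),
$$\|B_i-\mathrm{Id}\|=o(1),\qquad \|T_i-\alpha\,\mathrm{Id}\|=o(1). \tag{8}$$

Let $O$ be orthogonal with $OV_0=V_0$. Replacing $G$ by $GO^*$ replaces each $V_i$ by $OV_i$. Hence $V=[V_1\cdots V_{D+1}]$ is a uniformly distributed orthonormal frame in $R(V_0)^\perp$.

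On the unit sphere of this space, the function $\mathbf v\mapsto\|\Lambda\mathbf v\|$ is 1-Lipschitz and has mean square at least $y^2-l/t$. Fix $\xi\in(0,1)$ and a unit vector $\mathbf w$. For small $l/M$, concentration on the sphere [12] gives $\mathbb P(\|\Lambda V\mathbf w\|<y-\xi)\le e^{-c_\xi t}$ with $c_\xi>0$. The unit vectors $\mathbf w$ have a $\xi$-net of size at most $(3/\xi)^{(D+1)l}=e^{o(t)}$. Therefore
$$\|\Lambda V\mathbf w\|\ge(y-o(1))\|\mathbf w\|\quad\text{for all }\mathbf w. \tag{9}$$

For a unit vector $\mathbf z\in\mathbb R^l$, let $\mathbf u=\sum_{i=0}^D\rho^iQ_i\mathbf z$. Then $1\le\|\mathbf u\|^2\le1/(1-\rho^2)$. By (7) and (8), uniformly in $\mathbf z$,
$$G^*\mathbf u=V_0\mathbf z+(\alpha+\rho)\sum_{i=1}^D\rho^{i-1}V_i\mathbf z+\alpha\rho^DV_{D+1}\mathbf z+o(1).$$
The matrix $\Lambda$ fixes $V_0$ and preserves $R(V_0)^\perp$. So (9) gives
$$\|\Lambda G^*\mathbf u\|^2\ge1+y^2(\alpha+\rho)^2\,\frac{1-\rho^{2D}}{1-\rho^2}-o(1).$$
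The multiples of the vectors $\mathbf u$ form an $l$-dimensional subspace, and $(\alpha+\rho)^2\le2$. The max–min principle yields
$$\sigma_l(G\Lambda)^2\ge1-\rho^2+y^2(\alpha+\rho)^2-\eta^2/2-o(1).$$
Finally, $\alpha^2+\beta^2=1$ and $\rho=\beta y$ give the identity
$$1-\rho^2+y^2(\alpha+\rho)^2=(\alpha+\beta y)^2+\big(\alpha y-\beta(1-y^2)\big)^2 .$$
Thus $\sigma_l(G\Lambda)^2\ge(\alpha+\beta y)^2-\eta^2$ with probability tending to one. Together with $\sigma_l(G\Lambda)\ge1-o(1)$, this proves the lemma. ∎

## APPENDIX B

*Proof of Lemma 2.* Put
$$\mu=\delta_1\beta_0^2/2,\qquad \eta=\mu/12,\qquad \phi=\alpha+\mu-2\eta,\qquad w=(1-\delta_1)\beta\theta .$$
Since $1-\alpha\ge\beta_0^2/2$, we have $\alpha+\delta_1(1-\alpha)\ge\alpha+\mu$ and $\mu/2\le\phi\le1$.

Choose $H\ge2$ with $(\mu\eta/6)^{2/H}\ge1-\eta$. Set $p=\lceil h/H\rceil$ and $q=h-p+1$. Then $q\ge h/2$ and $(p-1)/q\le2/H$. With $c_2$ from Lemma 3, take
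$$c_1=\min\big(c_2,\ \eta/12,\ \eta^2/(4H)\big).$$
Write $\lambda_i=\sigma_i(Z)$ and $s_i=\sigma_i(GZ)$, and note that $\lambda_h\ge\theta\ge w$. By rotational invariance, in bounding the $s_i$ we may assume $Z=\operatorname{diag}(\lambda_1,\dots,\lambda_t)$.

*Step 1: Individual singular values.* Fix $i\le q$, and put
$$l=i+p-1\le h,\qquad y=\theta/\lambda_l,\qquad \Lambda=\operatorname{diag}\big(\min(1,\lambda_j/\lambda_l)\big).$$
The first $l$ diagonal entries of $\Lambda$ equal one, and $\|\Lambda\|_F^2\ge\sum_{j\ge h}\lambda_j^2/\lambda_l^2\ge ty^2$. Consider
$$f(G)=\frac1p\sum_{j=i}^{l}\sigma_j(G\Lambda).$$
Since $ZZ^*\succeq\lambda_l^2\Lambda^2$, we have $s_i/\lambda_l\ge f(G)\ge\sigma_l(G\Lambda)$. By Mirsky's inequality, $f$ is $p^{-1/2}$-Lipschitz in the Frobenius norm. Lemma 3 bounds a median of $f$ from below. By (F1), except with probability $e^{-\eta^2pM/2}\le e^{-c_1hM}$,
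$$s_i\ge\lambda_l\big(\max(1,\alpha+\beta y)-2\eta\big).$$
The maximum is at least $\delta_1+(1-\delta_1)(\alpha+\beta y)$. Hence, outside these $q$ exceptional events,
$$s_i-w\ge\phi\,\lambda_{i+p-1},\qquad s_i\ge\tfrac12\lambda_{i+p-1}\qquad(1\le i\le q). \tag{10}$$

*Step 2: Large singular values.* The shift of index in (10) can be costly if the $\lambda_i$ decay quickly. We therefore treat the large ones by a determinant. Let $g$ be the number of $i\le q$ with $\lambda_i>2\theta/\eta$. Let $\Delta$ be the Gram determinant of the first $g$ columns of $G$, with $\Delta=1$ if $g=0$. Deleting columns cannot increase singular values, so
$$\prod_{i\le g}s_i\ge\sqrt\Delta\,\prod_{i\le g}\lambda_i .$$

By Gram–Schmidt, $\Delta$ is a product of independent variables $\chi^2_{M-i+1}/M$ for $1\le i\le g$. Let $b=\lceil\eta M/8\rceil$. Since $1\le h\le\eta M/12$, we have $h+2b\le\eta M/2$. The formula $\mathbb E(\chi_\nu^2)^{-b}=\prod_{u=1}^b(\nu-2u)^{-1}$ gives
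$$\mathbb E\Delta^{-b}\le(1-\eta/2)^{-bh}\le e^{\eta bh}.$$
By Markov's inequality, $\mathbb P(\Delta<e^{-2\eta h})\le e^{-\eta bh}\le e^{-c_1hM}$. Outside this event,
$$\prod_{i\le g}\frac{s_i}{\lambda_i}\ge e^{-\eta h}. \tag{11}$$

*Step 3: Combining the bounds.* Assume (10) and (11), which hold together with probability at least $1-(h+1)e^{-c_1hM}$. We split the indices into three groups.

- If $i\le g-p+1$, then (10) gives $s_i\ge\theta/\eta$. Hence $s_i-w\ge(1-\eta)s_i$.
- At most $p-1$ other indices satisfy $i\le g$. For these, (10) gives $s_i-w\ge\mu w/2$. Hence $s_i-w\ge\mu s_i/3$.
- For $g<i\le q$, we use the first bound in (10). If this group is nonempty, then $\lambda_{g+1},\dots,\lambda_h$ all lie in $[\theta,2\theta/\eta]$. Hence
$$\prod_{i=g+1}^{q}\frac{\lambda_{i+p-1}}{\lambda_i}=\prod_{u=1}^{p-1}\frac{\lambda_{q+u}}{\lambda_{g+u}}\ge(\eta/2)^{p-1}.$$

Multiplying these estimates and using $\phi\le1$, we obtain
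$$\prod_{i\le q}\frac{s_i-w}{\lambda_i}\ge e^{-\eta h}(1-\eta)^q(\mu\eta/6)^{p-1}\phi^q .$$
Taking $q$-th roots gives
$$\Big(\prod_{i\le q}\frac{s_i-w}{\lambda_i}\Big)^{1/q}\ge e^{-2\eta}(1-\eta)^2\phi\ge\phi-4\eta=\alpha+\frac\mu2. \tag{12}$$

*Step 4: Arbitrary perturbations.* Let $2\|E\|\le w$. Since $s_q>w$, the matrix $GZ+E$ has rank at least $q$. Let $U$ contain $q$ leading left singular vectors. Applying Weyl's inequality twice, for $i\le q$,
$$\sigma_i(U^*GZ)\ge\sigma_i\big(U^*(GZ+E)\big)-\|E\|=\sigma_i(GZ+E)-\|E\|\ge s_i-w .$$
The arithmetic–geometric mean inequality, Horn's inequality and (12) now give
$$\frac{\|U^*G\|_F}{\sqrt q}\ge\Big(\prod_{i\le q}\sigma_i(U^*G)\Big)^{1/q}\ge\Big(\prod_{i\le q}\frac{s_i-w}{\lambda_i}\Big)^{1/q}\ge\alpha+\frac\mu2\ge\alpha+c_1 .$$
The events (10) and (11) do not involve $E$, so this holds for all such $E$ simultaneously. ∎
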